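# Near-Optimal Regret for Bayesian Optimization with Stochastic Observation Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian optimization in which each evaluation succeeds with an unknown, input-dependent probability. The best known regret bound behaves as if only $T^{1-\tau}$ of the $T$ evaluations were available, where $\tau\in(0,1/2)$ is a tuning parameter. Whether this loss is necessary was left open. We remove it for general kernels. Our algorithm attains the effective budget $p^*T$ without knowing $p^*$, the success probability at the optimum. In the worst case over kernels, its regret is optimal up to a logarithmic factor. For Matérn success functions, its burn-in time is also optimal up to logarithmic factors. For squared exponential success functions and smooth objectives, we further determine the minimax regret when $p^*$ may be arbitrarily small. It is $\Theta(T^{-1/(2m)})$ whenever $m\ge2$, where $m$ is an explicit integer determined by the dimension and the norm bound of the success function.

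## 1 INTRODUCTION

Bayesian optimization (BO) searches for the maximizer of an expensive function $f$ by fitting a kernel model to past evaluations. In applications such as materials synthesis, an evaluation may return nothing. Iwazaki et al. [2025] model this by an unknown success probability $g(x)$, and they score the learner by the best input that it evaluated successfully.

Their main result (Theorem 3.3 there) shows that the SF-GP-UCB algorithm has regret

$$
r_T=\mathcal O\left(\frac{B_f\,(s_0/p^*)^{1/\tau}}{T^{1-\tau}}+\sqrt{\frac{\beta_{f,T}\,\gamma^{(f)}_T}{T^{1-\tau}}}\right).\tag{1}
$$

Here $p^*$ is the success probability at the optimum, $B_f$ bounds the norm of $f$, and $s_0>0$ and $\tau\in(0,1/2)$ are tuning parameters. The quantity $\gamma_T^{(f)}$ is the maximum information gain (MIG), and their confidence parameter $\beta_{f,T}$ is of order $\gamma_T^{(f)}$. They ask whether the loss from $T$ to $T^{1-\tau}$ is inherent in stochastic failures.

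**Contributions** We make three contributions.

1. In Sec. 3, we show that the loss is avoidable. For general kernels, our algorithm has regret $\mathcal O\big((\beta_{f,T}\gamma_T^{(f)}/(p^*T))^{1/2}\big)$ without knowing $p^*$, and our $\beta_{f,T}$ is only logarithmic for Hölder continuous kernels. We also prove a nearly matching lower bound.
2. In Sec. 4, we consider a squared exponential (SE) kernel for $g$. Bound (1) is not uniform over the model class, since $p^*$ can be arbitrarily small. We determine the minimax regret over the whole class up to constants.
3. In Sec. 5, we improve the known rate for Matérn kernels and determine the optimal burn-in time up to logarithmic factors.

The table omits logarithmic factors.

| | Iwazaki et al. [2025] | This paper | Lower bound |
|---|---|---|---|
| Regret, Hölder continuous $k_f$ | $\gamma_T^{(f)}/\sqrt{T^{1-\tau}}$ | $\sqrt{\gamma^{(f)}_{p^*T}/(p^*T)}$ | Theorem 3.5 |
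| Burn-in, Matérn $k_g$ | $(1/p^*)^{1/\tau}$ with $1/\tau>2+2d/\nu_g$ | $(1/p^*)^{1+d/\nu_g}$ | Theorem 5.2 |
| Regret uniformly in $p^*$, SE kernels, $m\ge2$ | none | $T^{-1/(2m)}$ | Theorem 4.3 |

**Related Works** The closest work is Iwazaki et al. [2025], which followed the study of deterministic failures by Iwazaki et al. [2023]. We take from it the model and the idea of searching within estimated super-level sets of $g$. We know of no later improvement of (1).

Guinet et al. [2022] analyze multi-armed and linear bandits with censored feedback. Their regret credits an action whether or not its outcome is observed, whereas our learner must obtain a success. Imhof et al. [2002] study experimental design with failing trials by weighting information with the response probability. Our design rule is based on the same principle.

Several of our tools are borrowed:

- Maximum variance reduction (MVR) and its fixed-design confidence bounds come from Vakili et al. [2021a]. Its variance bound for small regularization is due to Iwazaki and Takeno [2025].
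- Our first stage adapts level set estimation [Gotovos et al., 2013] and phased elimination [Li and Scarlett, 2022].
- Sec. 4 rests on the explicit basis of the SE function space and on the absence of nonzero constants from that space [Steinwart et al., 2006; Dette and Zhigljavsky, 2021]. It also uses the norming set technique [Wendland, 2004].
- Theorem 5.2 uses the bump construction of Bull [2011] and Scarlett et al. [2017].

## 2 PRELIMINARIES

**Problem Settings** Let $\mathcal X\subset\mathbb R^d$ be compact, and let $f:\mathcal X\to\mathbb R$ and $g:\mathcal X\to[0,1]$ be unknown. Given the history $H_{t-1}$, the learner selects $x_t$ and receives a fresh label $c_t\sim\mathrm{Bernoulli}(g(x_t))$. It sees $y_t=f(x_t)+\epsilon_t$ only if $c_t=1$.

**The Learner's Goal and Regret** With the convention $\max\emptyset=-\infty$, define

$$
F_T=\max\{f(x_t):t\le T,\ c_t=1\},\qquad r_T=\sup_{x:\,g(x)>0}f(x)-F_T.
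$$

When the supremum is attained at $x^*$, we write $p^*=g(x^*)$. Iwazaki et al. [2025] assume that $x^*$ exists and is unique. All instances in our lower bounds have this property.

**Regularity Assumptions** Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space (RKHS) of $k$ on $\mathcal X$. The kernels $k_f,k_g$ and the positive constants $\sigma,B_f,B_g$ are known, and both kernels satisfy $k(x,x)\le1$. We take the kernels to be continuous so that the maxima in our algorithm exist.

**Assumption 2.1.** For all $t$ and $a\in\mathbb R$, $\mathbb E[e^{a\epsilon_t}\mid H_{t-1},x_t,c_t]\le e^{a^2\sigma^2/2}$.

**Assumption 2.2.** $\|f\|_{k_f}\le B_f$.

**Assumption 2.3.** $\|\tilde g\|_{k_g}\le B_g$, where $\tilde g=g-1/2$.

These are the assumptions of Iwazaki et al. [2025], except that we make the conditioning on $c_t$ explicit. Their confidence bound for $f$ also needs it, because noise such as $\epsilon_t=c_t-g(x_t)$ would bias the observed values.

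**Least-square Estimator on RKHS** Fix a kernel $k$, a regularizer $\lambda>0$, and a design $D=(z_1,\dots,z_n)$ with Gram matrix $K$. Writing $k_D(x)=(k(x,z_i))_{i\le n}$, let

$$
w(x)=(K+\lambda I)^{-1}k_D(x),\qquad \sigma_D^2(x)=k(x,x)-k_D(x)^\top w(x).
$$

The estimate from an output vector $y$ is $w(x)^\top y$. The *MVR sequence* on a compact set $U$ is obtained by repeatedly appending to $D$ a maximizer of $\sigma_D$ over $U$. It does not depend on any outputs. Ties are always broken by a fixed rule.

**Complexity Measures** The MIG is

$$
\gamma_t(\lambda)=\tfrac12\sup_{D\in\mathcal X^{\lfloor t\rfloor}}\ln\det(I+K/\lambda),\qquad \gamma_t=\gamma_t(1).
$$

Let $\phi(x)=k(\cdot,x)$. We write $N(\varepsilon)$ for the least number of sets of diameter at most $\varepsilon$, in the distance $\|\phi(x)-\phi(x')\|_k$, that cover $\mathcal X$. Every subset of $\mathcal X$ then contains an $\varepsilon$-net of itself with at most $N(\varepsilon)$ points. Superscripts $(f)$ and $(g)$ indicate the kernel.

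The notation $\mathcal O^*$ hides powers of logarithms of the horizon, the inverse success probability, and the inverse confidence level. For the SE kernel $\exp(-\|x-x'\|^2/(2\ell^2))$, we have $\gamma_t=\mathcal O(\ln^{d+1}t)$. For the Matérn kernel with smoothness $\nu>1/2$, we have $\gamma_t=\mathcal O^*(t^{d/(2\nu+d)})$ [Srinivas et al., 2010; Vakili et al., 2021b]. Every Hölder continuous kernel, including these two, satisfies $\ln N(\varepsilon)=\mathcal O(\ln(2/\varepsilon))$ for $\varepsilon\le1$.

## 3 LAYERED VARIANCE REDUCTION UNDER STOCHASTIC FAILURES

**Drawback of a Decreasing Threshold** SF-GP-UCB searches among inputs whose success probability may exceed a threshold of order $t^{-\tau}$. The threshold must tend to zero in order to pass the unknown $p^*$, and the guaranteed fraction of successes tends to zero with it. Slower decay reduces this loss but delays the time at which $x^*$ is sure to be admitted. We avoid this conflict by serving all the thresholds $h_j=2^{-j}$ with one shared design.

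**Warmup: Design with Known Level Sets** Suppose that we are given sets $S_1,\dots,S_J$ with

$$
\{x:g(x)>h_j\}\subset S_j\subset\{x:g(x)\ge h_j/2\}.\tag{2}
$$

A success at a point of $S_j$ costs at most $2/h_j$ queries on average. We assign to level $j$ the target variance

$$
v_j=\frac{96}{h_jT}\min\left\{\gamma_T^{(f)},\ j(j+1)\gamma^{(f)}_{h_jT}\right\}.
$$

Using the kernel $k_f$ with $\lambda=1$, we start from the empty design and apply the following rule:

$$
\text{while some } j\le J \text{ and } x\in S_j \text{ satisfy } \sigma_D^2(x)>v_j,\ \text{ append } x \text{ to } D \text{ with level } j.\tag{3}
$$

The next lemma shows that all the targets can be met within one budget.

**Lemma 3.1 (Cost of the design).** *If $h_JT\ge2$, rule (3) terminates, and the levels $j_1,j_2,\dots$ of the chosen points satisfy $\sum_i1/h_{j_i}\le T/16$.*

**Learning the Level Sets** To obtain (2), we need to estimate $g$ to accuracy $h_j/4$. A sub-Gaussian confidence bound would charge order $h_j^{-2}$ queries for this. We instead sample only where earlier levels have certified $g\le2h_j$, so that the labels have variance at most $2h_j$.

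Fix $\delta\in(0,1)$, let $\Lambda_j=\ln(8j(j+1)/\delta)$, and define

$$
\beta_{g,j}(n)=B_g^2+\Lambda_j+\min\left\{\Lambda_j\gamma_n^{(g)}(h_j),\ \ln N^{(g)}(n^{-2})\right\},
$$

$$
M_j=\min\left\{n\ge1:\ nh_j\ge2^{11}\beta_{g,j}(n)\big[1+\gamma_n^{(g)}(h_j)\big]\right\},\tag{4}
$$

with $\min\emptyset=\infty$. For $p\in(0,1]$, let $j(p)=\min\{j\ge1:h_j<p\}$. The *burn-in time* is

$$
\overline T(p)=4\,(M_1+\dots+M_{j(p)}).
$$

**Proposed Algorithm: SF-LVR** Algorithm 1, which we call stochastic failure-aware layered variance reduction, combines these two ideas. Its confidence parameter for $f$ is

$$
\beta_{f,T}^{1/2}=B_f+\sigma\sqrt{2\min\left\{\gamma_T^{(f)},\ \ln\big(N^{(f)}(T^{-2})+T\big)\right\}+2\ln(8/\delta)}.\tag{5}
$$

> **Algorithm 1** The SF-LVR algorithm
>
> **Require:** Horizon $T$, confidence level $\delta$.
>
> Let $J\ge0$ be the largest integer with $M_1+\dots+M_J\le T/4$. Set $U_1=\mathcal X$ and $S_0=\emptyset$.
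>
> **Stage 1.** For $j=1,\dots,J$:
> - If $U_j\neq\emptyset$, query the first $M_j$ terms of the MVR sequence on $U_j$ for $k_g$ with $\lambda=h_j$. From these labels alone, form $\hat g_j(x)=\frac12+\sum_iw_i(x)(c_i-\frac12)$.
> - Set $S_j=S_{j-1}\cup\{x\in U_j:\hat g_j(x)\ge3h_j/4\}$ and $U_{j+1}=\{x\in U_j:\hat g_j(x)\le3h_j/4\}$.
>
> **Stage 2.** Build $D$ by rule (3), and query each of its terms until it succeeds. Let $\mu_f$ be the estimate from these outputs, and let $\sigma_f=\sigma_D$. Define
> $$\mathrm{lcb}(x)=\mu_f(x)-\beta_{f,T}^{1/2}\,[\sigma_f(x)+1/T].$$
>
> **Stage 3.** For each nonempty $S_j$, query a maximizer of $\mathrm{lcb}$ over $S_j$ until it succeeds.
>
> Stop as soon as $T$ queries have been made. Any leftover queries are arbitrary.

**Lemma 3.2 (Level sets).** *Under Assumption 2.3, with probability at least $1-\delta/4$, the sets from Stage 1 satisfy (2) for all $j\le J$.*

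**Lemma 3.3 (Burn-in).** *The following statements hold.*

*i) If $\gamma_t^{(g)}=\mathcal O(t^{1/2-\tau})$ for some $\tau\in(0,1/2)$, then $\overline T(p)=\mathcal O^*(p^{1-1/\tau})$.*

*ii) If $k_g$ is an SE or constant kernel, then $\overline T(p)=\mathcal O^*(1/p)$.*

*iii) If $k_g$ is a Matérn kernel with smoothness $\nu_g>1/2$, then $\overline T(p)=\mathcal O^*(p^{-1-d/\nu_g})$.*

Our main result compares the learner with all inputs simultaneously.

**Theorem 3.4 (Regret upper bound of SF-LVR).** *Suppose Assumptions 2.1–2.3 hold, and let*

$$
\Gamma_T(p)=\min\left\{\gamma_T^{(f)},\ \log_2^2(4/p)\,\gamma_{pT}^{(f)}\right\}.
$$

*With probability at least $1-\delta$, every $x\in\mathcal X$ with $p:=g(x)>0$ and $T\ge\overline T(p)$ satisfies*

$$
f(x)-F_T\le28\sqrt{\frac{\beta_{f,T}\,\Gamma_T(p)}{pT}}+\frac{2\beta_{f,T}^{1/2}}{T}.\tag{6}
$$

*In particular, if $T\ge\overline T(p^*)$, the right-hand side with $p=p^*$ bounds $r_T$.*

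The proofs for this section are in Appendix B.

**Comparison with SF-GP-UCB** Bound (1) is vacuous unless $T\gtrsim(s_0/p^*)^{1/\tau}$. Theorem 3.4 improves it in three ways.

- *Rate.* The effective budget $p^*T$ is at least of order $T^{1-\tau}$ in that range, and the ratio grows as $T^\tau$. We recover the rate that Theorem 3.2 of Iwazaki et al. [2025] gives when $p^*$ is known.
- *Confidence width.* The parameter (5) is never of larger order than theirs. For Hölder continuous kernels it is $\mathcal O(\ln(T/\delta))$.
- *Burn-in.* Their hypothesis on $k_g$ implies that of Lemma 3.3 i). Our burn-in is then smaller than $(1/p^*)^{1/\tau}$ by a factor of at least $1/p^*$, up to logarithms.

Knowledge of $T$ is not essential. One can run Algorithm 1 successively with the parameters $(2^i,\delta/(i(i+1)))$ for $i=1,2,\dots$. By any time $T\ge2$, a run of length at least $T/4$ has finished, and its guarantee applies because $F_T$ is nondecreasing.

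The next theorem shows that the dependence on $T$, $p^*$ and the MIG is nearly optimal.

**Theorem 3.5 (Regret lower bound).** *Let $p\in(0,1]$, and let $T,R$ be positive integers with $16\ln(9pT)<R\le pT$. Let $g\equiv p$, and let the noise be independent $\mathcal N(0,\sigma^2)$. There are a domain with at most $9pT$ points and a kernel with $\gamma_t^{(f)}\le\frac R2\ln(1+t)$ for which the following holds. For every algorithm, some $f$ satisfying Assumption 2.2 yields*

$$
\mathbb P\left(r_T\ge\tfrac14\min\left\{B_f,\ \sigma\sqrt{R/(pT)}\right\}\right)\ge\tfrac58.
$$

These instances satisfy Assumption 2.3 with $k_g\equiv1$ and $B_g=1/2$. For fixed $\delta$, Theorem 3.4 gives $r_T=\mathcal O(\sqrt{R/(pT)}\,\ln T)$ on them after a burn-in of $\mathcal O^*(1/p)$.

**Limitations of Our Analysis** Theorem 3.5 is a worst case over kernels with a given MIG bound. We do not claim that (6) is optimal for a particular SE or Matérn kernel at fixed $p^*$. Lower bounds for a single recommended point [Scarlett et al., 2017] do not transfer to $r_T$, because the best queried point is a different criterion [Astete-Morales et al., 2016]. Our constants are also large, and we make no claim about empirical performance.

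## 4 MINIMAX REGRET FOR SE SUCCESS FUNCTIONS

Theorem 3.4 improves the rate for each value of $p^*$. We now ask what Assumptions 2.1–2.3 guarantee when $p^*$ is unrestricted.

In this section, $\mathcal X=[0,1]^d$ and $k_g$ is an SE kernel with lengthscale $\ell$. A *cube* is a closed axis-parallel cube contained in $\mathcal X$. Constants may depend on $d$, the kernels, $B_f$, $B_g$ and $\sigma$. They do not depend on $f$, $g$, $T$ or $\delta$. Define

$$
A_j=\prod_{i=1}^j\Big(1+\frac d{2i}\Big),\qquad m=\min\{j\ge0:A_j>4B_g^2\}.\tag{7}
$$

The integer $m$ is finite because $A_j\to\infty$. For example, $m=\lfloor4B_g^2\rfloor$ when $d=2$. It limits how flat $g$ can be near a zero.

**Lemma 4.1 (Success probability on small cubes).** *There is $C_0\in(0,1]$ such that, under Assumption 2.3, the average of $g$ over any cube of side $\rho$ is at least $C_0\rho^{2m}$.*

Thus every input lies close to inputs that succeed reasonably often, and $f$ can be learned from those. As a result, $p^*$ affects only the burn-in time.

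**Theorem 4.2 (A rate free of $p^*$).** *Suppose Assumptions 2.1–2.3 hold and $k_f$ is also an SE kernel. There are constants $C,T_0$ such that, for $\delta\in[1/T,1/2]$ and $T\ge\max\{T_0,\overline T(p^*)\}$, Algorithm 1 satisfies*

$$
r_T\le C\sqrt{(\ln T)^{d+4m+2}/T}
$$

*with probability at least $1-\delta$.*

**Algorithm for Arbitrarily Small $p^*$** When $p^*T$ is small, even repeated queries at $x^*$ are unlikely to succeed. For $m\ge1$, we therefore spend the leftover queries of Algorithm 1 on a small region.

> **Stage 4.** Let $\rho=[4\ln(4/\delta)/(C_0T)]^{1/(2m)}$. Choose a cube $\hat Q$ of side $\rho$ that maximizes $\min_{x\in Q}\mathrm{lcb}(x)$. Draw all remaining queries independently and uniformly from $\hat Q$.

Let $\mathcal P_1$ be the class of all instances satisfying Assumptions 2.1–2.3. Let $\mathcal P_2$ be the subclass in which $f$ has a global maximizer in the interior of $\mathcal X$. For $\kappa\in\{1,2\}$, the minimax regret $R_\kappa(T,\delta)$ is the infimum of those $\varepsilon$ for which some algorithm achieves $\mathbb P(r_T>\varepsilon)\le\delta$ on all of $\mathcal P_\kappa$.

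**Theorem 4.3 (Minimax regret).** *Let $\kappa\in\{1,2\}$ and $m>\kappa$. Suppose that $k_f$ is either an SE kernel, or a Matérn kernel whose smoothness exceeds an integer $n$ with $2n(m-\kappa)>\kappa(d+2m)$. Then, for all sufficiently large $T$ and all $\delta\in[1/T,1/2]$,*

$$
R_\kappa(T,\delta)=\Theta\left(\Big(\frac{\ln(1/\delta)}T\Big)^{\kappa/(2m)}\right).
$$

*Algorithm 1 with Stage 4 attains the upper bound. The lower bound holds for each prescribed value $0<p^*\le\ln(1/\delta)/(4T)$, even if the learner knows $f$ and $g$.*

The proofs are in Appendix C. They also show that, for an SE kernel $k_f$ and $m=\kappa$, the minimax regret is $T^{-1/2}$ up to logarithmic factors.

The condition $m\ge2$ is equivalent to $B_g\ge\frac12\sqrt{1+d/2}$. Under this condition and for two SE kernels, Theorems 4.2 and 4.3 exhibit a transition. The worst-case regret is of order $T^{-1/(2m)}$ while $p^*T$ is below a constant, and it is $\mathcal O^*(T^{-1/2})$ once $p^*T$ exceeds a polylogarithmic level. A polynomial loss from failures is therefore unavoidable before this transition and avoidable after it.

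## 5 NEAR-OPTIMAL BURN-IN FOR MATÉRN RKHS

Substituting the bounds of Sec. 2 into Theorem 3.4 and using Lemma 3.3 gives the following.

**Corollary 5.1.** *Let $k_f,k_g$ be Matérn kernels with smoothness $\nu_f,\nu_g>1/2$, and suppose Assumptions 2.1–2.3 hold. If $T\ge\overline T(p^*)=\mathcal O^*((1/p^*)^{1+d/\nu_g})$, then with probability at least $1-\delta$,*

$$
r_T=\mathcal O^*\left((p^*T)^{-\nu_f/(2\nu_f+d)}\right).
$$

Theorem 5.1 of Iwazaki et al. [2025] has the smaller exponent $\nu_f/(2\nu_f+2d)-\tau/2$. It also requires $\tau<\nu_g/(2\nu_g+2d)$, so its burn-in exponent $1/\tau$ is more than twice ours. Our burn-in exponent cannot be reduced.

**Theorem 5.2 (Burn-in lower bound).** *Let $\mathcal X=[0,1]^d$, let $k_f$ be an SE or Matérn kernel, and let $k_g$ be a Matérn kernel with smoothness $\nu_g$. Suppose that $B_g>\frac12\|1\|_{k_g}$, where the norm on the right is finite. There is $C>0$ such that the following holds for all sufficiently small $p$. For every algorithm and every $T\le Cp^{-1-d/\nu_g}$, some instance satisfying Assumptions 2.1–2.3 with $p^*=p$ has $\mathbb P(r_T=\infty)\ge1/2$.*

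The proof is in Appendix D. In particular, this class admits no guarantee that is uniform in $p^*$, in contrast to Sec. 4.

## 6 CONCLUSIONS

We have shown that the $T^{1-\tau}$ loss in BO with stochastic failures can be removed. One design shared by all success levels attains the effective budget $p^*T$ without knowledge of $p^*$, and its burn-in time is nearly optimal for Matérn success functions. For SE success functions, we have also identified the minimax regret over the full model class. The exact rates for a given kernel at fixed $p^*$ are not settled here.

## A PRELIMINARIES FOR PROOFS

This appendix collects standard tools. For a design $D=(z_1,\dots,z_n)$, let $V=\lambda I+\sum_i\phi(z_i)\otimes\phi(z_i)$. The usual matrix identities give

$$
w_i(x)=\langle\phi(z_i),V^{-1}\phi(x)\rangle,\qquad\sigma_D(x)=\sqrt\lambda\,\|V^{-1/2}\phi(x)\|.\tag{8}
$$

In particular, adding points to $D$ never increases $\sigma_D$.

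**Lemma A.1.** *For all $x,x'\in\mathcal X$ and all $u$ in the RKHS, the following statements hold.*

*i) $|u(x)-\sum_iw_i(x)u(z_i)|\le\|u\|_k\,\sigma_D(x)$.*

*ii) $\|w(x)\|_2\le\sigma_D(x)/\sqrt\lambda$ and $|w_i(x)|\le\sigma_D(x)\sigma_D(z_i)/\lambda$.*

*iii) Both $|\sigma_D(x)-\sigma_D(x')|$ and $\sqrt\lambda\,\|w(x)-w(x')\|_2$ are at most $\|\phi(x)-\phi(x')\|$.*

*iv) $\sigma_D(x)=\sup\{|u(x)|:\ \|u\|_k^2+\lambda^{-1}\sum_iu(z_i)^2\le1\}$.*

*v) $\sum_i\|V^{-1/2}\phi(z_i)\|^2\le2\gamma_n(\lambda)$.*

*Proof.* The difference in i) equals $\langle u,\lambda V^{-1}\phi(x)\rangle$, and $V\succeq\lambda I$. Statements ii) and iii) follow from (8), the Cauchy–Schwarz inequality, and the bound

$$
\sum_i\langle\phi(z_i),V^{-1}v\rangle^2\le\|V^{-1/2}v\|^2\le\|v\|^2/\lambda.
$$

The constraint in iv) is $\|V^{1/2}u\|^2\le\lambda$, so iv) follows from (8) by duality. The sum in v) equals $\mathrm{tr}[K(K+\lambda I)^{-1}]$, which is at most $\ln\det(I+K/\lambda)$ because $a/(1+a)\le\ln(1+a)$. □

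**Lemma A.2.** *Let $\sigma_i$ be the posterior standard deviation for $(z_1,\dots,z_i)$.*

*i) If $\lambda=1$, then $\sum_{i\le n}\sigma_{i-1}^2(z_i)\le3\gamma_n$.*

*ii) For the MVR sequence on $U$, if $2\gamma_n(\lambda)\le n$, then $\max_U\sigma_n^2\le4\lambda\gamma_n(\lambda)/n$.*

*Proof.* By Lemma 5.3 of Srinivas et al. [2010],

$$
\sum_{i\le n}\ln\big(1+\sigma_{i-1}^2(z_i)/\lambda\big)=\ln\det(I+K/\lambda)\le2\gamma_n(\lambda).
$$

For i), use $a\le\frac32\ln(1+a)$ on $[0,1]$. For ii), each summand is at least $\ln(1+\max_U\sigma_n^2/\lambda)$, and $e^a-1\le2a$ on $[0,1]$. □

**Lemma A.3 (Bernstein form of Theorem 3.4 in Pinelis [1994]).** *Let $Z_1,\dots,Z_n$ be independent, mean-zero elements of a separable Hilbert space with $\|Z_i\|\le a$ and $\sum_i\mathbb E\|Z_i\|^2\le v$. For every $L>0$, with probability at least $1-2e^{-L}$,*

$$
\Big\|\sum_iZ_i\Big\|\le\sqrt{2vL}+aL.
$$

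## B PROOFS OF SECTION 3

### B.1 Proof of Lemma 3.1

Write $\gamma_t=\gamma_t^{(f)}$, and consider any subsequence of $n\ge1$ chosen points. Each had variance strictly above its target when it was chosen. Deleting the other points can only increase these variances. By Lemma A.2 i), the targets of the subsequence therefore sum to strictly less than $3\gamma_n$. In particular, $\gamma_n>0$.

First consider the levels $j$ with $\gamma_T\le j(j+1)\gamma_{h_jT}$. Any $n\le T$ points with such levels satisfy

$$
\sum_i\frac{96\gamma_T}{h_{j_i}T}<3\gamma_T,\qquad\text{that is,}\qquad\sum_i\frac1{h_{j_i}}<\frac T{32}.
$$

This rules out $n=T$. Hence there are fewer than $T$ such points, and the inequality applies to all of them together.

Next fix any other level $j$. Any $n\le\lfloor h_jT\rfloor$ points of this level satisfy $nv_j<3\gamma_{h_jT}$, so

$$
n<\frac{h_jT}{32j(j+1)}<\lfloor h_jT\rfloor.
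$$

Again the inequality applies to all points of the level. They contribute at most $T/(32j(j+1))$ to $\sum_i1/h_{j_i}$. Summing over $j$ gives a further $T/32$. □

### B.2 Proof of Lemma 3.2

Fix $j$ and condition on the history before level $j$. Suppose that $U_j\ne\emptyset$ and $g\le2h_j$ on $U_j$. We show that, with conditional probability at least $1-2e^{-\Lambda_j}$,

$$
\sup_{x\in U_j}|\hat g_j(x)-g(x)|\le h_j/4.\tag{9}
$$

Write $h=h_j$, $n=M_j$, $\beta=\beta_{g,j}(n)$ and $\gamma=\gamma_n^{(g)}(h)$. Let $s$ be the maximum over $U_j$ of the posterior standard deviation after this level. By (4) and Lemma A.2 ii),

$$
s^2\le\frac{4h\gamma}n\le\frac{h^2}{512\beta}.\tag{10}
$$

The design is fixed under our conditioning. Hence the variables $\xi_i=c_i-g(z_i)$ are independent and centered, with $|\xi_i|\le1$ and $\mathbb E\xi_i^2\le2h$. Applying Lemma A.1 i) to $\tilde g$ gives, for $x\in U_j$,

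$$
|\hat g_j(x)-g(x)|\le s\sqrt\beta+|w(x)^\top\xi|.
$$

By the definition of $\beta$, at least one of the following two cases applies.

*Case 1: $\beta\ge\Lambda_j(1+\gamma)$.* Let $Z_i=sh^{-1/2}\xi_iV^{-1/2}\phi(z_i)$. By (8), we have $\sup_{U_j}|w(x)^\top\xi|\le\|\sum_iZ_i\|$ and $\|Z_i\|\le s^2/h$. Lemma A.1 v) gives $\sum_i\mathbb E\|Z_i\|^2\le4s^2\gamma$. Lemma A.3 with $L=\Lambda_j$ then bounds the supremum by $3s\sqrt\beta+s^2\beta/h$.

*Case 2: $\beta\ge\Lambda_j+\ln N^{(g)}(n^{-2})$.* Take an $n^{-2}$-net inside $U_j$. At each net point $x'$, Lemma A.1 ii) lets us apply Lemma A.3 to the scalars $w_i(x')\xi_i$ with $v=2s^2$, $a=s^2/h$ and $L=\beta$. By a union bound, with probability at least $1-2e^{-\Lambda_j}$, all net points satisfy

$$
|w(x')^\top\xi|\le2s\sqrt\beta+s^2\beta/h.
$$

By Lemma A.1 iii), passing to an arbitrary $x\in U_j$ adds at most $n^{-2}h^{-1/2}\sqrt n=h(nh)^{-3/2}\le h/512$.

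In either case, (10) bounds the total error by

$$
4s\sqrt\beta+\frac{s^2\beta}h+\frac h{512}\le\frac{4h}{22}+\frac h{256}<\frac h4.
$$

This proves (9).

The hypothesis $g\le2h_1$ holds trivially. Under (9), we have $g\le h_j=2h_{j+1}$ on $U_{j+1}$, so the argument continues to the next level. The total failure probability is at most $\sum_j2e^{-\Lambda_j}\le\delta/4$.

Suppose that (9) holds at every level. Points added to $S_j$ at a level $i\le j$ have $g\ge h_i/2\ge h_j/2$. Since $\mathcal X=S_j\cup U_{j+1}$ and $g\le h_j$ on $U_{j+1}$, every point with $g>h_j$ lies in $S_j$. This is (2). □

### B.3 Proof of Lemma 3.3

Repeating each design point $1/h_j$ times shows that $\gamma_n^{(g)}(h_j)\le\gamma^{(g)}_{n/h_j}$. The right-hand side of the inequality in (4) is therefore at most

$$
C\Lambda_j(n/h_j)^a\ln^C(en/h_j)
$$

for a constant $C$. In case i), we use the first term of the minimum in $\beta_{g,j}$ and obtain $a=1-2\tau$. In cases ii) and iii), we use the second term and obtain $a=0$ and $a=d/(2\nu_g+d)$, respectively.

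Solving for $n$ gives $M_j=\mathcal O^*(h_j^{-(1+a)/(1-a)})$. The three exponents are $1/\tau-1$, $1$ and $1+d/\nu_g$. Summing over $j\le j(p)$ and using $h_{j(p)}\ge p/2$ finishes the proof. □

### B.4 Proof of Theorem 3.4

The condition $T\ge\overline T(p)$ is equivalent to $j(p)\le J$, so we may assume $J\ge1$. Then (4) gives

$$
h_JT\ge2^{13}\Lambda_J.\tag{11}
$$

Condition on an outcome of Stage 1 that satisfies (2). The design $D=(z_1,\dots,z_n)$ and its levels are now fixed, and $n\le T$ by Lemma 3.1. For the analysis, let Stages 2 and 3 run without a budget limit. By (2), they terminate almost surely.

*Step 1: The budget suffices.* Let $\theta=h_J/4$. Given the past, a waiting time $G$ at level $j$ is geometric with parameter at least $q=h_j/2\ge2\theta$. Therefore

$$
\mathbb E[e^{\theta G}\mid\text{past}]\le\frac q{e^{-\theta}-1+q}\le\frac1{1-\theta/q}\le e^{2\theta/q}.
$$

The values $1/h_j$ sum to at most $T/16$ over Stage 2 and to at most $2/h_J$ over Stage 3. By Markov's inequality and (11), with probability at least $1-\delta/4$, the total waiting time is at most

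$$
4\Big(\frac T{16}+\frac2{h_J}\Big)+\frac{4\ln(4/\delta)}{h_J}\le\frac T4+\frac{12\Lambda_J}{h_J}\le\frac T2.
$$

In that case, Stages 1–3 use at most $3T/4$ queries.

*Step 2: The confidence bound.* Let $\zeta\in\mathbb R^n$ collect the noise terms of the successes in Stage 2. For fixed $a\in\mathbb R^n$, write $a^\top\zeta=\sum_t\tilde a_t\epsilon_t$, where $\tilde a_t=a_i$ if step $t$ is the $i$-th such success and $\tilde a_t=0$ otherwise. The coefficient $\tilde a_t$ is determined by $(H_{t-1},x_t,c_t)$. By Assumption 2.1, $\exp\sum_{t'\le t}(\tilde a_{t'}\epsilon_{t'}-\sigma^2\tilde a_{t'}^2/2)$ is a supermartingale. Fatou's lemma gives

$$
\mathbb E\exp\big(a^\top\zeta-\sigma^2\|a\|_2^2/2\big)\le1.\tag{12}
$$

We claim that, with probability at least $1-\delta/4$,

$$
|\mu_f(x)-f(x)|\le\beta_{f,T}^{1/2}\,[\sigma_f(x)+1/T]\qquad\text{for all }x\in\mathcal X.\tag{13}
$$

By Lemma A.1 i), the left-hand side is at most $B_f\sigma_f(x)+|w(x)^\top\zeta|$. It remains to bound the second term.

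Suppose first that the minimum in (5) equals $\gamma_T^{(f)}$. We use the method of mixtures, as in Abbasi-Yadkori [2013]. Integrating (12) over $a\sim\mathcal N(0,K/\sigma^2)$ yields

$$
\mathbb E\exp\left(\frac{\zeta^\top K(I+K)^{-1}\zeta}{2\sigma^2}\right)\le\det(I+K)^{1/2}\le e^{\gamma_T^{(f)}}.
$$

The quadratic form equals $\|V^{-1/2}\sum_i\zeta_i\phi(z_i)\|^2$. By Markov's inequality and (8), with probability at least $1-\delta/4$, every $x$ satisfies

$$
|w(x)^\top\zeta|\le\sigma\,\sigma_f(x)\sqrt{2\gamma_T^{(f)}+2\ln(4/\delta)}.
$$

Otherwise, let $L=\ln(N^{(f)}(T^{-2})+T)+\ln(8/\delta)$ and take a $T^{-2}$-net of $\mathcal X$. Apply (12), Lemma A.1 ii) and a union bound. With probability at least $1-\delta/4$, we have $|w(x')^\top\zeta|\le\sigma\sqrt{2L}\,\sigma_f(x')$ at all net points and $|\zeta_i|\le\sigma\sqrt{2L}$ for all $i$. Lemma A.1 iii) then gives, for every $x$,

$$
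|w(x)^\top\zeta|\le\sigma\sqrt{2L}\,[\sigma_f(x)+T^{-2}+T^{-3/2}]\le\sigma\sqrt{2L}\,[\sigma_f(x)+1/T].
$$

This proves (13) in both cases.

*Step 3: The regret.* Let $\mathcal E$ be the event that (2) and (13) hold and that Stages 1–3 use at most $3T/4$ queries. By Lemma 3.2 and the two steps above, $\mathbb P(\mathcal E)\ge1-3\delta/4$.

Work on $\mathcal E$, and let $x\in S_j$. Stage 3 obtains a success at a maximizer of $\mathrm{lcb}$ over $S_j$, so

$$
F_T\ge\mathrm{lcb}(x)\ge f(x)-2\beta_{f,T}^{1/2}\,[\sigma_f(x)+1/T].\tag{14}
$$

Now let $j=j(p)\le J$. Then $p/2\le h_j<p$ and $j+1\le\log_2(4/p)$. By (2) and the stopping condition in (3), every $x$ with $g(x)\ge p$ lies in $S_j$ and satisfies

$$
\sigma_f^2(x)\le v_j\le\frac{192\,\Gamma_T(p)}{pT}.\tag{15}
$$

Since $2\sqrt{192}<28$, inequalities (14) and (15) imply (6). □

### B.5 Proof of Theorem 3.5

Draw $\lceil8pT/R\rceil$ independent, uniformly random orthonormal bases of $\mathbb R^R$. Let $u_1,\dots,u_L$ be all their vectors, so that $8pT\le L\le9pT$. Two independent uniform unit vectors have inner product above $1/2$ with probability at most $e^{-R/8}$ [Ball, 1997, Lemma 2.2]. Since $L^2e^{-R/8}<1$, we can fix bases with $\langle u_i,u_{i'}\rangle\le1/2$ for all $i\ne i'$.

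Let $\mathcal X$ consist of $L$ distinct points $z_1,\dots,z_L$, and set $k_f(z_i,z_{i'})=\langle u_i,u_{i'}\rangle$. This kernel has rank $R$, which gives the MIG bound. Define

$$
\Delta=\tfrac12\min\big\{B_f,\ \sigma\sqrt{R/(pT)}\big\},\qquad f_i=\Delta\,k_f(\cdot,z_i).
$$

Then $\|f_i\|_{k_f}=\Delta$. Under $f_i$, we have $r_T\ge\Delta/2$ unless there is a success at $z_i$. Call that success event $E_i$.

Let $\mathbb P_i$ be the law of the interaction under $f_i$, and let $\mathbb P_0$ be its law under $f=0$. The expected number of successes is $pT$, so $L^{-1}\sum_i\mathbb P_0(E_i)\le1/8$. Because the vectors form $L/R$ orthonormal bases, $L^{-1}\sum_if_i(x)^2=\Delta^2/R$ for every $x\in\mathcal X$. The chain rule gives

$$
\frac1L\sum_i\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)=\frac1L\sum_i\mathbb E_0\sum_{t\le T}\frac{p\,f_i(x_t)^2}{2\sigma^2}=\frac{pT\Delta^2}{2\sigma^2R}\le\frac18.
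$$

By Pinsker's and Jensen's inequalities, $L^{-1}\sum_i\mathbb P_i(E_i)\le\frac18+\frac14$. Hence $\mathbb P_i(E_i)\le3/8$ for some $i$. □

## C PROOFS OF SECTION 4

### C.1 Proof of Lemma 4.1

Fix $z\in\mathcal X$ and write $u=(x-z)/\ell$. For multi-indices $\alpha$, let

$$
e_\alpha(x)=e^{-\|u\|^2/2}\,\frac{u^\alpha}{\sqrt{\alpha!}}.
$$

Then $k_g(x,x')=\sum_\alpha e_\alpha(x)e_\alpha(x')$. The RKHS thus consists of the series $\sum_\alpha a_\alpha e_\alpha$ with square-summable coefficients, and the norm of a function is the least value of $\|a\|_2$ among its representations.

Define $b_\alpha\ge0$ by $e^{\|u\|^2/2}=\sum_\alpha b_\alpha u^\alpha/\sqrt{\alpha!}$. Only multi-indices with even entries contribute, and $b_{2\alpha}^2=\prod_i\binom{2\alpha_i}{\alpha_i}4^{-\alpha_i}$. Hence $\sum_\alpha b_{2\alpha}^2t^{|\alpha|}=(1-t)^{-d/2}$. Dividing by $1-t$ and comparing coefficients gives

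$$
\sum_{|\alpha|\le2j}b_\alpha^2=A_j.\tag{16}
$$

Now consider the cube $z+[0,\rho]^d$, and write $\tilde g=\sum_\alpha a_\alpha e_\alpha$ with $\|a\|_2\le B_g$. Then

$$
e^{\|u\|^2/2}g(x)=\sum_\alpha\Big(a_\alpha+\frac{b_\alpha}2\Big)\frac{u^\alpha}{\sqrt{\alpha!}}=P(u)+W(u),
$$

where $P$ collects the terms of degree at most $2m$. By (7) and (16), the coefficient vector of $P$ in this basis has Euclidean norm at least $\Delta_0:=\frac12\sqrt{A_m}-B_g>0$.

Suppose that $t:=\rho/\ell\le1$, and substitute $u=tv$ with $v\in[0,1]^d$. The polynomial $v\mapsto P(tv)$ has coefficient norm at least $\Delta_0t^{2m}$. All norms on polynomials of degree at most $2m$ are equivalent, so

$$
\int_{[0,1]^d}|P(tv)|\,dv\ge C_1\Delta_0t^{2m},
$$

where $C_1>0$ depends only on $d$ and $m$. For the remainder, we use $\sum_\alpha1/\alpha!=e^d$, $\sum_\alpha b_\alpha/\sqrt{\alpha!}=e^{d/2}$ and the Cauchy–Schwarz inequality to get

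$$
|W(tv)|\le(B_g+\tfrac12)\,e^{d/2}\,t^{2m+1}.
$$

Since $g\ge0$, we have $g\ge e^{-d/2}(|P|-|W|)$ on the cube. Its average is therefore at least $\frac12e^{-d/2}C_1\Delta_0(\rho/\ell)^{2m}$ whenever $\rho\le\rho_0$, where $\rho_0>0$ does not depend on $z$ or $g$.

A larger cube can be divided into equal cubes with side in $[\rho_0/2,\rho_0]$, so its average is bounded below by a positive constant. As $\rho\le1$, the lemma follows. □

### C.2 Proof of Theorem 4.2

We first extend accuracy from a well-spread set to the whole domain. We use Markov's polynomial inequality, which states that a polynomial $P$ of degree at most $n$ on an interval of length $l$ satisfies $\|P'\|_\infty\le(2n^2/l)\|P\|_\infty$.

**Lemma C.1.** *Let $n\ge2$ and $l\in(0,1]$. Suppose that $u\in C^n(\mathcal X)$ satisfies $|\partial_i^nu|\le G$ for every coordinate $i$. If $S$ meets every cube of side $l/(4dn^2)$, then*

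$$
\|u\|_\infty\le2\sup_S|u|+Gl^n/n!.
$$

*Proof.* Let $E=Gl^n/n!$. Every $x$ lies on a segment in $\mathcal X$ of length $l$ parallel to the $i$-th axis. On this segment, the Taylor polynomial of $u$ at $x$ of degree $n-1$ differs from $u$ by at most $E$. Markov's polynomial inequality gives

$$
|\partial_iu(x)|\le(2n^2/l)(\|u\|_\infty+E).
$$

Every point of $\mathcal X$ is within $\ell_1$-distance $l/(4n^2)$ of $S$. Hence $\|u\|_\infty\le\sup_S|u|+\frac12(\|u\|_\infty+E)$, and the claim follows by rearranging. □

Let $\Pi$ be the spectral measure of $k_f$. By the spectral representation and the Cauchy–Schwarz inequality, the $n$-th directional derivatives of any $u$ with $\|u\|_{k_f}\le1$ are continuous and bounded by

$$
G_n=\Big(\int\omega_1^{2n}\,d\Pi(\omega)\Big)^{1/2},\tag{17}
$$

provided that this integral is finite. For an SE kernel with lengthscale $\ell_f$, we have $G_n=\ell_f^{-n}\sqrt{(2n-1)!!}\le(\sqrt2/\ell_f)^n\sqrt{n!}$. For a Matérn kernel, $G_n<\infty$ when $n<\nu_f$.

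**Lemma C.2.** *Let $T$ be sufficiently large and $\delta\in[1/T,1/2]$. Define $\eta=2\beta_{f,T}^{1/2}(\max_{\mathcal X}\sigma_f+1/T)$. On the event $\mathcal E$ of Appendix B.4, the following statements hold.*

*i) If $k_f$ is an SE kernel, then $\eta=\mathcal O\big(\sqrt{(\ln T)^{d+4m+2}/T}\big)$.*

*ii) If $k_f$ is a Matérn kernel with $\nu_f>n$ for an integer $n\ge2$, then $\eta=\mathcal O^*(T^{-n/(2n+d+2m)})$.*

*Proof.* In case i), take $n=\lceil\ln T\rceil$ and $l=1$. In case ii), take $l=T^{-1/(2n+d+2m)}$. Let $q=C_0(l/(4dn^2))^{2m}$. In both cases, $qT$ grows polynomially in $T$, so Lemma 3.3 ii) gives $\overline T(q)\le T$ for large $T$.

By Lemma 4.1, the set $S=\{g\ge q\}$ meets every cube of side $l/(4dn^2)$. Each function $u$ in the supremum of Lemma A.1 iv) satisfies $\|u\|_{k_f}\le1$ and $|u|\le\sigma_f$. Applying Lemma C.1 to these functions and using (15), we obtain

$$
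\max_{\mathcal X}\sigma_f\le2\sqrt{\frac{192\,\Gamma_T(q)}{qT}}+\frac{G_nl^n}{n!}.
$$

In case i), we have $1/q=\mathcal O(\ln^{4m}T)$ and $\Gamma_T(q)=\mathcal O(\ln^{d+1}T)$, and $G_n/n!\le1/T$ for large $T$. In case ii), we have $qT=\Theta(l^{-(2n+d)})$ and $\Gamma_T(q)=\mathcal O^*((qT)^{d/(2n+d)})$, so both terms are $\mathcal O^*(l^n)$. Finally, $\beta_{f,T}=\mathcal O(\ln T)$ in both cases. □

*Proof of Theorem 4.2.* On $\mathcal E$, the condition $T\ge\overline T(p^*)$ implies $x^*\in S_{j(p^*)}$. Then (14) gives $r_T\le\eta$, and Lemma C.2 i) applies. □

### C.3 Proof of Theorem 4.3

*Upper bound.* For large $T$, we have $\rho\le1$. On $\mathcal E$, at least $T/4$ queries remain for Stage 4. By Lemma 4.1, the conditional probability that they all fail is at most

$$
\exp(-C_0\rho^{2m}T/4)=\delta/4.
$$

Thus, with probability at least $1-\delta$, the event $\mathcal E$ holds and there is a success in $\hat Q$.

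Let $x^\circ$ maximize $f$ over $\mathcal X$, chosen in the interior when $\kappa=2$. Let $Q^\circ$ be a cube of side $\rho$ that contains it. Since $f-\eta\le\mathrm{lcb}\le f$ by (13),

$$
F_T\ge\min_{\hat Q}\mathrm{lcb}\ge\min_{Q^\circ}\mathrm{lcb}\ge\min_{Q^\circ}f-\eta.
$$

In the Matérn case, the hypothesis on $n$ implies $n\ge2$. Hence (17) bounds the first two derivatives of $f$ for both kernels. When $\kappa=2$, we also have $\nabla f(x^\circ)=0$. Taylor's theorem gives $f(x^\circ)-\min_{Q^\circ}f=\mathcal O(\rho^\kappa)$, and so

$$
r_T\le\mathcal O(\rho^\kappa)+\eta.
$$

By hypothesis, $\kappa/(2m)$ is strictly below $1/2$ in the SE case and strictly below $n/(2n+d+2m)$ in the Matérn case. Lemma C.2 therefore gives $\eta=o(\rho^\kappa)$. The upper bound follows because $\ln(4/\delta)\le3\ln(1/\delta)$.

*Lower bound.* We first construct an objective with $\|f\|_{k_f}\le B_f$ and a point $z$ such that

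$$
f(z)-f(x)\ge C_2\|x-z\|^\kappa\qquad\text{for all }x\in\mathcal X,\tag{18}
$$

where $C_2>0$. SE and Matérn kernels are scale mixtures of Gaussian kernels. Hence $k_f(x,x')=\chi(\|x-x'\|^2)$ with $\chi$ convex and strictly decreasing, and the slope of $\chi$ on $[0,4d]$ is bounded away from zero.

- For $\kappa=2$, let $z$ be the center of $\mathcal X$ and $f=B_fk_f(\cdot,z)$.
- For $\kappa=1$, let $z=0$ and let $f$ be the restriction to $\mathcal X$ of $B_fk_f(\cdot,-\mathbf1)$, where $\mathbf1=(1,\dots,1)$. Here $\|x+\mathbf1\|^2-\|\mathbf1\|^2\ge2\|x\|$ on $\mathcal X$.

Both choices satisfy (18), and restriction does not increase the RKHS norm.

Next let $a=\ln(1/\delta)/T\le1$, and fix any $p\in(0,a/4]$. With $s=\|x-z\|^2/(2\ell^2)$, define

$$
g(x)=\frac12-\frac{1-2p}2\,e^{-s}\sum_{i=0}^{m-1}\frac{s^i}{i!}.
$$

In the notation of Appendix C.1, $\tilde g=-\frac{1-2p}2\sum_{|\alpha|\le2m-2}b_\alpha e_\alpha$. By (16) and the minimality of $m$,

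$$
\|\tilde g\|_{k_g}\le\tfrac12\sqrt{A_{m-1}}\le B_g.
$$

If $Y$ is a Poisson variable with mean $s$, then $g(x)=p+\frac{1-2p}2\,\mathbb P(Y\ge m)$. Thus $g$ takes values in $[p,1/2]$ and $g(z)=p$. The instance is admissible, with unique optimum $x^*=z$ and $p^*=p$.

Moreover, $\mathbb P(Y\ge m)\le\mathbb E\binom Ym=s^m/m!$. It follows that $g\le a/2$ on the ball

$$
\|x-z\|\le\sqrt2\,\ell\,(a/2)^{1/(2m)}.
$$

Under any algorithm, the probability of obtaining no success in this ball is at least $(1-a/2)^T>e^{-aT}=\delta$. On that event, (18) gives $r_T\ge C_2(\sqrt2\,\ell)^\kappa(a/2)^{\kappa/(2m)}$. □

## D PROOF OF THEOREM 5.2

The Matérn RKHS on $\mathbb R^d$ is norm-equivalent to the Sobolev space $H^{\nu_g+d/2}(\mathbb R^d)$ [Wendland, 2004, Corollary 10.13]. The constant function $1$ on $\mathcal X$ has a smooth, compactly supported extension, so $B_0:=\frac12\|1\|_{k_g}$ is finite.

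Fix a smooth function $\psi$ supported in $(-1/2,1/2)^d$ with $0\le\psi\le\psi(0)=1$. A change of variables in the Fourier integral gives

$$
\|\psi(L(\cdot-z))\|_{k_g}\le C_\psi L^{\nu_g}\qquad\text{for all }L\ge1\text{ and all }z.
$$

Let $L=\lfloor((B_g-B_0)/(C_\psi p))^{1/\nu_g}\rfloor$, which is $\Theta(p^{-1/\nu_g})$ for small $p$. Divide $\mathcal X$ into $L^d$ equal cubes with centers $z_i$, and define

$$
g_i=p\,\psi(L(\cdot-z_i)),\qquad f_i=B_f\,k_f(\cdot,z_i).
$$

Then $\|g_i-\frac12\|_{k_g}\le B_0+pC_\psi L^{\nu_g}\le B_g$. The instance $(f_i,g_i)$ has the unique optimum $z_i$, with $p^*=p$.

Fix the internal randomness of the algorithm, and let $\bar x_1,\dots,\bar x_T$ be its queries when every label is $0$. This sequence does not depend on $i$. Under instance $i$, the probability of at least one success is

$$
1-\prod_{t\le T}\big(1-g_i(\bar x_t)\big)\le\sum_{t\le T}g_i(\bar x_t).
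$$

The functions $g_i$ have disjoint supports, so the average of this bound over $i$ is at most $pT/L^d$. The same holds after averaging over the internal randomness. If $T\le L^d/(2p)$, some instance therefore produces no success, and hence $r_T=\infty$, with probability at least $1/2$. Since $L^d/(2p)=\Theta(p^{-1-d/\nu_g})$, the theorem follows. □
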